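# A Necessary and Sufficient Condition for Mean Square Brownian Bridge Approximation of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

Marron (*J. Multivariate Anal.* **19** 1–13) found that direct moment calculations for kernel density estimators reach bandwidths and dimensions which an argument based on the Komlós–Major–Tusnády approximation did not. This paper determines how far any Brownian bridge can reach. The density on $\mathbb R^d$ is arbitrary, the kernel is in $L^1\cap L^2$ with integral one, and the bandwidths form an arbitrary set of invertible matrices of norm at most one. A geometric condition is shown to be necessary and sufficient for one bridge to approximate all the estimators, with a mean integrated square error that is uniformly negligible against the integrated variance. For all such bandwidths with determinant at least $v_n$, the condition is $nv_n\to\infty$ in the scalar case, $nv_n/(\log n)^{d-2}\to\infty$ in the diagonal case ($d\ge2$), and $nv_n^d\to\infty$ for full matrices. For bounded densities and polynomially many bandwidths of norm $o((\log n)^{-1/d})$, the same geometric condition governs the largest integrated square error, so that data-driven bandwidths are covered.

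AMS 2020 Subject Classifications: Primary 62G07, 60F17; Secondary 62G20, 42B10.

Key words and Phrases: Kernel estimator, bandwidth matrix, Brownian bridge, Gaussian coupling, mean integrated square error.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^d$ with density $f$. For a kernel $K$ and an invertible matrix $H$, put $v(H)=|\det H|$ and $K_H(x)=K(H^{-1}x)/v(H)$. The kernel estimator is

$$\hat f(x,H)=n^{-1}\sum_{i=1}^nK_H(x-X_i).$$

Its random part is $n^{-1/2}\alpha(K_H(x-\cdot))$, where $\alpha(g)=n^{-1/2}\sum_i[g(X_i)-Pg]$ is the empirical process. A standard way to study it is to replace $\alpha$ by a $P$-Brownian bridge $B$ defined on the same probability space. This is a centered Gaussian process on $L^2(P)$ with the covariance of $\alpha$. The cost of the replacement will be measured by

$$\Delta(H)=n\,v(H)\,E\int\big[\hat f(x,H)-E\hat f(x,H)-n^{-1/2}B(K_H(x-\cdot))\big]^2dx. \tag{1.1}$$

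The integrated variance of $\hat f$ has order $1/(nv(H))$, so $\Delta(H)$ is a relative error.

Hall [7] used the bridge of Komlós, Major, and Tusnády [8] to analyze stochastic measures of accuracy when $d=1$. Marron [10] treated the empirical error criterion by computing moments instead. He obtained every dimension and every scalar bandwidth with $h\to0$ and $nh^d\to\infty$, a range he needed for bandwidth selection [9]. He concluded that the approximation of [8] can lose something. This leaves open whether the loss belongs to that particular construction or to Brownian bridges as such. Since a bandwidth selector compares many estimators computed from one sample, the relevant question is which sets of bandwidths can be served by a single bridge.

The classical couplings are designed for the supremum norm. For regular densities and kernels of bounded variation, integration by parts in [8] makes (1.1) small when $nh/(\log n)^2\to\infty$. For the uniform distribution on the square and product kernels, the theorem of Tusnády [14] similarly requires $nh_1h_2/(\log n)^4\to\infty$. Rio [11] and Cattaneo and Yu [3] give rates for scalar bandwidths in any dimension, under regularity conditions and with logarithmic losses. Beck [1] gives lower bounds for the empirical process indexed by balls and by orthants. None of these results identifies the sets of bandwidths for which a bridge exists.

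Theorem 1 below identifies them for the criterion (1.1), with no assumption on $f$. One bridge covers Marron's range of scalar bandwidths in every dimension; this is the easy case. One bridge also covers all diagonal bandwidths with $nh_1h_2\to\infty$ when $d=2$. For $d\ge3$, diagonal bandwidths cost exactly a factor $(\log n)^{d-2}$. Full matrices cost a power of $n$ when $d\ge2$, a loss in the spirit of Beck's bound for balls. In these last two cases the limitation noticed by Marron is shared by every possible bridge.

The construction may have to couple more than $n$ Fourier coefficients of a sample of size $n$. The transportation bounds of Zhai [15] and of Eldan, Mikulincer, and Zhai [5] give a small relative error only for fewer than $n$ coordinates. Zhai's method is therefore reworked so that it depends on the inner product of two summands rather than on their lengths. That inner product is then controlled by a geometric estimate for families of ellipsoids.

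## 2. Assumptions and Statement of Theorems

For each $n$, let $\mathcal H_n$ be a set of invertible $d\times d$ matrices. The dimension, the density and the kernel are fixed. The standing assumptions are

(K.1) $\int|K|<\infty$ and $\int K=1$,

(K.2) $\int K^2<\infty$,

(H.1) $\|H\|\le1$ for all $H\in\mathcal H_n$, where $\|\cdot\|$ is the operator norm.

The symbol $|\cdot|$ denotes Euclidean length or Lebesgue measure, and $U$ is the open unit ball. An *ellipsoid* is an invertible linear image of $U$, so it is always centered at the origin. The *pass band* of $H$ is the ellipsoid

$$\mathcal E_H=\{\xi:|H^T\xi|<1\}.$$

It contains $U$, it has volume $|U|/v(H)$, and it consists roughly of the frequencies that $\hat f(\cdot,H)$ retains.

For a sample size $n$, a Borel set $G$ will be called *$\varepsilon$-sparse* if

$$|G\cap\mathcal E|\le\varepsilon\,n\log(2+|\mathcal E|/n)\qquad\text{for every ellipsoid }\mathcal E. \tag{2.1}$$

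Let $\rho(\mathcal H,n)$ be the infimum of those $\varepsilon>0$ for which some $\varepsilon$-sparse set $G$ satisfies

$$|\mathcal E_H\setminus G|\le\varepsilon|\mathcal E_H|\qquad\text{for every }H\in\mathcal H. \tag{2.2}$$

This index depends on neither $f$ nor $K$.

**THEOREM 1.** *Assume* (K.1), (K.2), *and* (H.1), *and let $f$ be any density. The following are equivalent.*

(i) *For each $n$, the sample and a $P$-Brownian bridge can be defined on one probability space so that $\sup_{H\in\mathcal H_n}\Delta(H)\to0$.*

(ii) $\rho(\mathcal H_n,n)\to0$.

Informally, the left side of (2.1) counts the Gaussian coordinates to be reproduced inside $\mathcal E$. The factor $n\log(2+|\mathcal E|/n)$ bounds the order of the information in an unordered sample recorded at the resolution dual to $\mathcal E$.

**COROLLARY.** *Assume* (K.1) *and* (K.2). *Let $0<v_n\le1$, and let $\mathcal H_n$ consist of all matrices of a given type with $\|H\|\le1$ and $v(H)\ge v_n$. Then* (i) *holds*

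(a) *for the matrices $hI$, $h>0$, if and only if $nv_n\to\infty$;*

(b) *for positive diagonal matrices, $d\ge2$, if and only if $nv_n/(\log n)^{d-2}\to\infty$;*

(c) *for positive definite matrices, or for all invertible matrices, if and only if $nv_n^d\to\infty$.*

To allow a bandwidth that depends on the data, the maximum must be taken before the expectation. For this purpose two more assumptions are used:

(f.1) $f$ is bounded,

(H.2) $\#\mathcal H_n\le n^a$ for some constant $a$, and $\max_{H\in\mathcal H_n}\|H\|^d\log n\to0$.

**THEOREM 2.** *Assume* (K.1), (K.2), (f.1), (H.1), *and* (H.2). *Then $\rho(\mathcal H_n,n)\to0$ if and only if the bridges can be chosen so that*

$$\max_{H\in\mathcal H_n}n\,v(H)\int\big[\hat f(x,H)-E\hat f(x,H)-n^{-1/2}B(K_H(x-\cdot))\big]^2dx\to0\quad\text{in probability}.$$

Two comments on the normalization are in order. Write $\tilde g(\xi)=\int e^{-2\pi i\xi\cdot x}g(x)\,dx$. First,

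$$n\,v(H)\int\operatorname{var}\hat f(x,H)\,dx=\int|\tilde K(u)|^2\big(1-|\tilde f(H^{-T}u)|^2\big)\,du .$$

This lies between two positive constants, because $|H^{-T}u|\ge|u|$ and $\sup_{|\xi|\ge r}|\tilde f(\xi)|<1$ for $r>0$. So (i) says exactly that the error is uniformly negligible against the integrated variance.

Second, if $f\in L^2$ one may ask only for an error that is uniformly negligible against $\mathrm{MISE}(H)=E\int(\hat f-f)^2$. This is possible if and only if, for every $R$, condition (ii) holds for $\{H\in\mathcal H_n:nv(H)\mathrm{MISE}(H)\le R\}$. Necessity is immediate from Theorem 1. For sufficiency let $R\to\infty$ slowly, and note that $\Delta(H)\le4\int K^2$ for every bridge.

## 3. Proof of Theorem 1: Sufficiency

Below, $\mu$ stands for $\alpha$, $B$, or $\alpha-B$. Put

$$\mu_A(g)=\mu(g1_A),\qquad (g*\mu)(x)=\mu(g(x-\cdot)),\qquad \tilde\mu(\xi)=\mu(e_\xi),\quad e_\xi(x)=e^{-2\pi i\xi\cdot x}.$$

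Measurable versions are understood. For $g\in L^2(\mathbb R^d)$, Fubini's theorem gives

$$E\|g*\alpha_A\|_2^2=E\|g*B_A\|_2^2\le P(A)\|g\|_2^2. \tag{3.1}$$

For $L\in L^2$ let $\|\mu\|_{H,L}=\|v(H)^{1/2}L_H*\mu\|_2$, and note that $\|v(H)^{1/2}L_H\|_2=\|L\|_2$. Thus $\Delta(H)=E\|\alpha-B\|_{H,K}^2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

If $G$ is $\varepsilon$-sparse and $r\ge1$, then $rG$ is $r^d\varepsilon$-sparse. Also, (2.1), (2.2), and $\log(2+t)\le1+t$ show that if $\rho(\mathcal H,n)<\varepsilon\le1/4$, then

$$|U|\le|\mathcal E_H|\le2\varepsilon n,\qquad H\in\mathcal H. \tag{3.2}$$

Let $\Psi(t)=|t|^3e^{|t|}$. The construction rests on the next two theorems, which are proved in Sections 6 and 7.

**THEOREM 3.** *Let $Y_1,Y_2,\dots$ be i.i.d. centered vectors in $\mathbb R^N$ with covariance $\Sigma$. Let $S=Y_1+\dots+Y_n$, let $s>0$ satisfy $s\ge\|\Sigma\|$, and let $\Pi_1\le\Pi_2\le\cdots$ be nested orthogonal projections. Then $S$ can be coupled with $Z\sim N(0,n\Sigma)$ so that, for every $l$ and every symmetric matrix $M\ge\Pi_l$,*

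$$\big(E|\Pi_l(S-Z)|^2\big)^{1/2}\le2(s\operatorname{rank}\Pi_l)^{1/2}+4n\big(s\,E\Psi(\langle Y_1,MY_2\rangle/s)\big)^{1/2}.$$

A set is *star-shaped* if it contains $t\xi$, $0\le t\le1$, whenever it contains $\xi$.

**THEOREM 4.** *For every $\tau\ge1$ there is an $\varepsilon=\varepsilon(d,\tau)>0$ such that, for all $n$, every bounded, star-shaped, $\varepsilon$-sparse set $\Lambda$ satisfies*

$$\int\Psi\big(\tau|\widetilde{1_\Lambda}(x)|/n\big)\,dx\le|\Lambda|/n^2 .$$

They yield the following statement, whose uniformity in $f$ will be needed in Section 5.

**PROPOSITION.** *Given $K\in L^2$, $T\ge1$, and $\delta>0$, there is an $\varepsilon=\varepsilon(d,K,T,\delta)>0$ with the following property. If $A\subset\{x:|x|\le T,\ f(x)\le T\}$ is a Borel set, $\mathcal H$ satisfies* (H.1), *and $\rho(\mathcal H,n)<\varepsilon$, then some coupling has $\sup_{H\in\mathcal H}E\|(\alpha-B)_A\|_{H,K}^2\le\delta$.*

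By (3.1), the complement of $A$ contributes at most $4P(A^c)\|K\|_2^2$ in mean square, and this can be made arbitrarily small. So the Proposition shows that (ii) implies (i).

*Proof of the Proposition.* By (3.1) it may be assumed that $K$ is smooth with compact support. By (3.2) and (H.1), $\mathcal H$ is relatively compact among the invertible matrices. The map $H\mapsto v(H)^{1/2}K_H$ is continuous into $L^2$, so by (3.1) again it may be assumed that $\mathcal H$ is finite. Take a bounded $G$ satisfying (2.1) and (2.2). Constants in this proof depend only on $d$, $T$, and the smooth kernel.

*Step 1: a star-shaped cover.* For a unit vector $\theta$, let $R(\theta)$ be the largest $R\ge0$ with

$$\int_0^R1_G(t\theta)\,t^{d-1}dt\ge R^d/(2d),$$

and put $\Lambda=\{t\theta:0\le t\le R(\theta)\}$. If a radius of $\mathcal E_H$ is not contained in $\Lambda$, then more than half of it, in the measure $t^{d-1}dt$, lies outside $G$. Hence

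$$|\mathcal E_H\setminus\Lambda|\le2\varepsilon|\mathcal E_H|. \tag{3.3}$$

Given an ellipsoid $\mathcal E$ with radial function $R_{\mathcal E}$, classify the directions by the least $j\ge0$ with $R(\theta)\le2^jR_{\mathcal E}(\theta)$. In class $j$ one has $\min(R,R_{\mathcal E})\le2^{1-j}R$. Therefore

$$|\Lambda\cap\mathcal E|\le2\sum_{j\ge0}2^{(1-j)d}|G\cap2^j\mathcal E|\le C\varepsilon n\log(2+|\mathcal E|/n),$$

so $\Lambda$ is $C\varepsilon$-sparse.

*Step 2: Fourier coefficients.* Choose $\ell\ge4T$ so large that every $K_H*\mu_A$ with $\|H\|\le1$ is supported in $[-\ell/2,\ell/2]^d$. Let $\Gamma=\ell^{-1}\mathbb Z^d$ and $e(\xi)=E|\tilde\alpha_A(\xi)-\tilde B_A(\xi)|^2\le4$. By Parseval's identity,

$$E\|(\alpha-B)_A\|_{H,K}^2=\ell^{-d}v(H)\sum_{\xi\in\Gamma}|\tilde K(H^T\xi)|^2e(\xi). \tag{3.4}$$

If $V$ is a union of convex sets each containing $U$, then

$$V+U\subset2V,\qquad\text{and hence}\qquad\#(\Gamma\cap V)\le C|V|. \tag{3.5}$$

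Fix $r\ge1$. Since $|\tilde K(u)|^2\le C(1+|u|)^{-d-1}$, (3.5) shows that the terms of (3.4) outside $r\mathcal E_H$ contribute at most $C/r$.

Let $\chi$ be a smooth probability density with compact support in $U$, and put

$$\Gamma_0=\{\xi\in\Gamma:(1_{2r\Lambda}*\chi)(\xi)\ge1/2\}.$$

For $\xi\in(\Gamma\setminus\Gamma_0)\cap r\mathcal E_H$, the integral of $\chi(\xi-\cdot)$ over $2r(\mathcal E_H\setminus\Lambda)$ exceeds $1/2$. Since $\sum_{\xi\in\Gamma}\chi(\xi-y)\le C$, (3.3) shows that there are at most $C\varepsilon r^d/v(H)$ such points. Thus

$$E\|(\alpha-B)_A\|_{H,K}^2\le C/r+Cr^d(\varepsilon+\bar e_H),\qquad \bar e_H=|r\mathcal E_H|^{-1}\sum_{\xi\in\Gamma_0\cap r\mathcal E_H}e(\xi).$$

It is therefore enough to prove that, for each $\sigma\in(0,1)$ and all $\varepsilon\le\varepsilon(r,\sigma)$,

$$\inf_{\text{couplings}}\ \max_{H\in\mathcal H}\bar e_H\le C\sigma. \tag{3.6}$$

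*Step 3: reduction to nested sets.* The vectors $(\bar e_H)_{H\in\mathcal H}$ arising from couplings form a bounded convex set. By the minimax theorem, (3.6) follows if for each probability vector $(\pi_H)$ some coupling has $\sum\pi_H\bar e_H\le C\sigma$. (Ruan [12] uses the same device to obtain simultaneous bounds.) Decompose the following simple function over its level sets:

$$\sum_H\pi_H\frac{1_{r\mathcal E_H}}{|r\mathcal E_H|}=\sum_lc_l1_{V_l},\qquad V_1\subset V_2\subset\cdots,\quad c_l>0,\quad\sum_lc_l|V_l|=1 .$$

Each $V_l$ is a union of intersections of the sets $r\mathcal E_H$. So it is star-shaped, and (3.5) applies to it. It remains to find one coupling with

$$\sum_{\xi\in\Gamma_0\cap V_l}e(\xi)\le C\sigma|V_l|\qquad\text{for all }l. \tag{3.7}$$

*Step 4: the coupling.* Put $\Omega_l=2V_l\cap2r\Lambda$ and $m_l=2\cdot1_{\Omega_l}*\chi$. The set $\Omega_l$ is bounded, star-shaped, and $Cr^d\varepsilon$-sparse. The function $m_l$ is smooth and nonnegative, with compact support. By (3.5), $m_l\ge1$ on $\Gamma_0\cap V_l$.

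Let $Y_i$ be the centered version of the vector $(1_A(X_i)e_\xi(X_i))_\xi$, where $\xi$ runs over the finitely many points of $\Gamma$ in the supports of the $m_l$. Complex coordinates are regarded as pairs of real ones. Parseval's identity gives $\|\Sigma\|\le T\ell^d$. Let $\Pi_l$ project onto the coordinates in $\Gamma_0\cap V_l$, and let $M_l\ge\Pi_l$ be multiplication by $m_l$. Take $s=\sigma n$. By (3.2), $s\ge\|\Sigma\|$ when $\varepsilon$ is small.

Before centering, the inner product $\langle Y_1,M_lY_2\rangle$ equals $1_A(X_1)1_A(X_2)\operatorname{Re}\Phi_l(X_1-X_2)$, where by Poisson summation

$$\Phi_l(x)=\sum_{\xi\in\Gamma}m_l(\xi)e_\xi(x)=2\ell^d\sum_{k\in\mathbb Z^d}\big(\widetilde{1_{\Omega_l}}\,\tilde\chi\big)(x+\ell k).$$

As $\tilde\chi$ decreases rapidly, $|\Phi_l(x)|\le C\sup_k|\widetilde{1_{\Omega_l}}(x+\ell k)|$. The centered inner product is a signed sum of four conditional expectations of the uncentered one. Jensen's inequality and the bound $f\le T$ on $A$ now give

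$$E\Psi\Big(\frac{\langle Y_1,M_lY_2\rangle}{s}\Big)\le T\int_{[-\ell/2,\ell/2]^d}\Psi\Big(\frac{4|\Phi_l(x)|}{s}\Big)dx\le T\int_{\mathbb R^d}\Psi\Big(\frac{C|\widetilde{1_{\Omega_l}}(x)|}{\sigma n}\Big)dx .$$

By Theorem 4, this is at most $C|V_l|/n^2$ once $\varepsilon\le\varepsilon(r,\sigma)$. Also $\operatorname{rank}\Pi_l\le C|V_l|$. Theorem 3 therefore gives

$$E|\Pi_l(S-Z)|^2\le C\sigma n|V_l|\qquad\text{for all }l.$$

Here $n^{-1/2}S=(\tilde\alpha_A(\xi))_\xi$, and $n^{-1/2}Z$ has the law of $(\tilde B_A(\xi))_\xi$. Draw the sample from its conditional law given $S$, and the bridge from its conditional law given $Z$. This proves (3.7). ∎

## 4. Proof of Theorem 1: Necessity

Fix $T\ge1$ so that $A=\{x:|x|\le T,\ f(x)\le T\}$ has $P(A)\ge1/2$. In this section $e(\xi)=E|\tilde\alpha(\xi)-\tilde B(\xi)|^2$, which is an even function. The main step is the following claim. For every $\varepsilon\in(0,1)$ there is a $\theta>0$ such that, for all large $n$ and every coupling,

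$$|\{e\le\theta\}\cap\mathcal E|\le\varepsilon n\log(2+|\mathcal E|/n)\qquad\text{for every ellipsoid }\mathcal E\supset U. \tag{4.1}$$

Suppose that $F=\{e\le\theta\}\cap\mathcal E$ violates (4.1), so that in particular $|F|>\varepsilon n/2$. Write $\mathcal E=\mathcal E_{H_0}$ with $\|H_0\|\le1$. Two cases will be separated by a constant $u_0$, which is chosen in the first case.

*Case 1: $|\mathcal E|\ge u_0n$.* Let $\theta_1=\exp(-16T/\varepsilon)/17$, and suppose $\theta\le\theta_1$. Tile $\mathbb R^d$ by the images under $H_0$ of cubes of side $\eta\le1$. Discard the observations with $|X_i|>T'$, move the others to the centers of their cells, and let $\alpha'$ be the resulting centered empirical process. For $\xi\in\mathcal E$,

$$E|\tilde\alpha(\xi)-\tilde\alpha'(\xi)|^2\le4\pi^2d\eta^2+\Pr(|X_1|>T')\le\theta_1$$

for suitable fixed $\eta$ and $T'$. Thus

$$E\int_F|\tilde B-\tilde\alpha'|^2\le4\theta_1|F|. \tag{4.2}$$

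Only $J\le C(\eta,T')|\mathcal E|$ cells can be occupied, and $\alpha'$ is determined by the cell counts. So its entropy is at most

$$\log\binom{n+J}{n}\le n+n\log(1+J/n)\le2n\log(2+|\mathcal E|/n)\le2|F|/\varepsilon, \tag{4.3}$$

provided that $u_0$ is large enough.

Put $Z(\xi)=B\big((e_\xi-P(e_\xi\mid A))1_A\big)$ for $\xi\in F$. This Gaussian process is uncorrelated with $\tilde B-Z$, and hence independent of it. Regard $Z$ as an element of the real Hilbert space $L^2(F;\mathbb C)$. Let $Z_k$ be its principal components, with variances $\lambda_k$. Plancherel's theorem and $f\le T$ on $A$ give, for large $n$,

$$\lambda_k\le T,\qquad\lambda:=\sum_k\lambda_k\ge P(A)|F|-T\ge|F|/4 .$$

Let $Z'=\tilde\alpha'-(\tilde B-Z)$, and let $I_k$ be the mutual information of $Z_k$ and $Z_k'$. The $Z_k$ are independent of each other and of $\tilde B-Z$. Hence $\sum I_k$ is at most the entropy of $\alpha'$. The Gaussian rate distortion bound [4, Chap. 10] states that $E(Z_k-Z_k')^2\ge\lambda_k\exp(-2I_k)$. By Jensen's inequality and (4.3),

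$$E\int_F|\tilde B-\tilde\alpha'|^2\ge\lambda\exp\Big(-\frac{2T\sum I_k}{\lambda}\Big)\ge\frac{|F|}4\exp(-16T/\varepsilon).$$

This contradicts (4.2).

*Case 2: $|\mathcal E|<u_0n$.* Constants in this case may depend on $f$, $\varepsilon$, and $u_0$. The function $D=\widetilde{1_F}$ is real and even. Put

$$Y_x=|F|^{-1/2}(D*\alpha)(x),\qquad Y_x'=|F|^{-1/2}(D*B)(x).$$

By Plancherel's theorem,

$$\int E(Y_x-Y_x')^2dx\le\theta,\qquad\int|F|^{-1}(D^2*f)(x)\,dx=1. \tag{4.4}$$

On the set $Q=\frac16H_0U$ one has $D\ge|F|/2$, and $|Q|\ge c/n$. The function $x\mapsto P(A\cap(x+Q))/|Q|$ is at most $T$, vanishes for $|x|>T+1$, and has integral at least $1/2$. It therefore exceeds some $c$ on a set of measure at least $c$. Together with (4.4) and Markov's inequality, this gives a set of measure at least $c$ on which

$$nP(x+Q)\ge c,\qquad|F|^{-1}(D^2*f)(x)\le C.$$

For such $x$, the variable $Y_x$ is a sum of $n$ independent copies of

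$$\zeta=(n|F|)^{-1/2}\big[D(x-X_1)-(D*f)(x)\big].$$

Here $|\zeta|\le2u_0^{1/2}$ and $nE\zeta^2\le C$, so $Y_x$ and $Y_x'$ have bounded sixth moments. The centering constant in $\zeta$ is $O(n^{-1/2})$. Hence for large $n$, $\zeta\ge\varepsilon^{1/2}/4$ whenever $X_1\in x+Q$. Since $Y_x'$ is normal with the same variance as $Y_x$, it follows that

$$c\le nE\zeta^4-3n(E\zeta^2)^2=EY_x^4-EY_x'^4\le C\big(E(Y_x-Y_x')^2\big)^{1/2}.$$

This contradicts (4.4) if $\theta$ is small enough, and (4.1) is proved.

Now assume (i). By (K.1) there is an $r_0\in(0,1]$ with $|\tilde K|\ge1/2$ on $r_0U$. Then

$$\Delta(H)=v(H)\int|\tilde K(H^T\xi)|^2e(\xi)\,d\xi\ge\tfrac14\theta\,v(H)\,|r_0\mathcal E_H\cap\{e>\theta\}|.$$

So $G_1=(2/r_0)\{e\le\theta\}$ satisfies $|2\mathcal E_H\setminus G_1|=o(|\mathcal E_H|)$ uniformly in $H$. By (4.1), it also satisfies (2.1) with constant $(2/r_0)^d\varepsilon$ for ellipsoids containing $U$. To handle the other ellipsoids, put

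$$G=\{\xi:|G_1\cap(\xi+U)|\ge|U|/2\}.$$

By Fubini's theorem, $|\mathcal E_H\setminus G|\le2|2\mathcal E_H\setminus G_1|=o(|\mathcal E_H|)$. Given any ellipsoid $\mathcal E$, form $\mathcal E'$ by increasing to 1 each semiaxis shorter than 1. Then $|\mathcal E\cap(y+U)|\le C|\mathcal E|/|\mathcal E'|$, and this intersection is empty unless $y\in2\mathcal E'$. Hence

$$|G\cap\mathcal E|\le\frac2{|U|}\int_{G_1}|\mathcal E\cap(y+U)|\,dy\le C\frac{|\mathcal E|}{|\mathcal E'|}|G_1\cap2\mathcal E'|\le C\varepsilon n\log(2+|\mathcal E|/n),$$

because $t^{-1}\log(2+t)$ is decreasing. The last constant depends only on $d$ and $K$. Thus $\limsup\rho(\mathcal H_n,n)\le C\varepsilon$ for every $\varepsilon$, which is (ii). ∎

## 5. Proof of Theorem 2

Standard concentration inequalities will be used; see [2, Chaps. 2, 5, 6, and 12]. Let $S$ be a sum of i.i.d. centered Hilbert space vectors of norm at most $b$, and let $\sigma^2$ be the norm of the covariance operator of $S$. Talagrand's inequality gives

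$$\Pr\big(\|S\|>2E\|S\|+C(\sigma t^{1/2}+bt)\big)\le e^{-t}. \tag{5.1}$$

The same holds with $b=0$ for a centered Gaussian vector. The bounded differences inequality and Gaussian concentration give, for every distribution and sample size, and for $\mu=\alpha$ or $B$,

$$\Pr\big(\|\mu\|_{H,L}>\|L\|_2(1+(2t)^{1/2})\big)\le e^{-t}. \tag{5.2}$$

By (5.2), the variables $\|\alpha-B\|_{H,K}^2$ are uniformly integrable. So the convergence in Theorem 2 implies (i), and hence (ii).

Conversely, assume (ii). For fixed $L\in L^1\cap L^2$ and any Borel set $A$, inequality (5.1) applies to $v(H)^{1/2}L_H*\mu_A$ with $\sigma^2\le v(H)\|f\|_\infty\|L\|_1^2$ and $b=2n^{-1/2}\|L\|_2$. Taking $t=(a+1)\log n$ and using (H.2) gives

$$\max_{H\in\mathcal H_n}\|\mu_A\|_{H,L}\le2P(A)^{1/2}\|L\|_2+o_p(1),\qquad\mu=\alpha,B, \tag{5.3}$$

where $A$ may depend on $n$.

Choose $\ell=\ell_n\to0$ with

$$\ell/\max\|H\|\to\infty,\qquad\ell^d\log n\to0,\qquad\ell^d\ge(\log n)^{-2}.$$

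Fix $\varepsilon>0$, and take $T$ with $\Pr(|X_1|>T)\le\varepsilon^2$. Tile $\mathbb R^d$ by cubes of side $\ell$. Let $Q_1,\dots,Q_J$ be the cubes that meet $\{|x|\le T\}$ and have $p_j=P(Q_j)\ge\varepsilon^2\ell^d/(2T+2)^d$. Their union $A$ has $P(A^c)\le2\varepsilon^2$, and $J=O(\ell^{-d})$. Let $L$ be a restriction of $K$ to a ball, with $\|K-L\|_2\le\varepsilon$. By (5.3) and a diagonal argument in $\varepsilon$, it suffices to arrange that $\max_H\|(\alpha-B)_A\|_{H,L}\to0$ in probability.

Let $N_j$ be the number of observations in $Q_j$, and let $P_j=P(\cdot\mid Q_j)$. By Chebyshev's inequality, $\max_j|N_j/(np_j)-1|\le n^{-1/4}$ with probability tending to one. Condition on such counts. The observations in the cubes then have independent empirical processes $\alpha^{(j)}$, based on the $P_j$.

Rescale $Q_j$ to the unit cube. Its conditional density is then bounded by a constant, each $H$ becomes $H/\ell$, and the norms $\|\cdot\|_{H,L}$ are unchanged. Moreover,

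$$\rho(\mathcal H_n/\ell,N_j)\le C\rho(\mathcal H_n,n).$$

To see this, replace $G$ by $\ell G$, and use $N_j\ge cn\ell^d$ and the fact that $m\log(2+t/m)$ increases with $m$. The Proposition now provides $P_j$-bridges $B^{(j)}$, constructed independently for different $j$, with

$$E\|\alpha^{(j)}-B^{(j)}\|_{H,L}^2=o(1)$$

uniformly in $j$, $H$, and the counts. For the exceptional counts, use independent bridges.

For a $P$-bridge $B$, the processes $g\mapsto p_j^{-1/2}B((g-P_jg)1_{Q_j})$ are independent $P_j$-bridges. Hence the $B^{(j)}$ extend to a $P$-bridge $B$, and

$$(\alpha-B)_A=\sum_j\nu_j+\sum_j(\alpha-B)(1_{Q_j})\,P_j,\qquad\nu_j=(N_j/n)^{1/2}\alpha^{(j)}-p_j^{1/2}B^{(j)}.$$

The second sum has a density whose squared $L^2$ norm has mean at most $4J\|f\|_\infty$. By Young's inequality, the maximum over $H$ of its squared norm is $O_p(J\max v(H))=o_p(1)$.

For large $n$, at most $3^d$ of the functions $L_H*\nu_j$ are nonzero at any point. So $\|\sum\nu_j\|_{H,L}^2\le3^d\sum\|\nu_j\|_{H,L}^2$. Given nonexceptional counts, these summands are independent and have means $o(p_j)$. By (5.2), they have exponential tails on the scale $Cp_j$. For fixed $\eta\in(0,1)$ and large $n$, Bernstein's inequality gives

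$$\Pr\Big(\sum_j\|\nu_j\|_{H,L}^2>\eta\ \Big|\ N_1,\dots,N_J\Big)\le\exp\big(-c\eta^2/\max_jp_j\big).$$

Since $\max p_j\le\|f\|_\infty\ell^d=o(1/\log n)$, a union bound over $\mathcal H_n$ completes the proof. ∎

## 6. Proof of Theorem 3

The scheme is that of Zhai [15]: the summands are replaced one at a time, and each step is controlled by a chi-square computation and a transportation inequality. The new point is the bound (6.1), which involves no assumption on the lengths of the summands.

By scaling, take $s=1$. Let $Y$ be any centered vector with covariance $\Sigma$, let $Y'$ be a copy of it, let $Y^*\sim N(0,\Sigma)$, and let $W\sim N(0,I)$, all independent. Put $\kappa=\langle Y,Y'\rangle$, and write KL for the relative entropy of two laws. It will first be shown that

$$\mathrm{KL}(Y+W\,\|\,Y^*+W)\le4E\Psi(\kappa). \tag{6.1}$$

Assume that the right side is finite. Let $p$ and $p^*$ be the two densities, and put $\Theta=\Sigma(I+2\Sigma)^{-1}$. A Gaussian integration in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_k$, gives

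$$\int\frac{p^2}{p^*}=e^{\gamma}\,Ee^{\kappa-q},$$

where

$$q=\tfrac12\langle Y+Y',\Theta(Y+Y')\rangle,\qquad\gamma=\tfrac12\sum_k\log\Big(1+\frac{\lambda_k^2}{1+2\lambda_k}\Big).$$

Note that $Eq=\operatorname{tr}\Sigma\Theta\ge2\gamma$. Since $q\ge0$,

$$e^{\kappa-q}\le e^\kappa-(1+\kappa)(1-e^{-q})\le e^\kappa-q+q^2/2+|\kappa|q .$$

Also $Ee^\kappa\le1+\frac12\operatorname{tr}\Sigma^2+\frac16E\Psi(\kappa)$. Therefore

$$\mathrm{KL}\le\log\int\frac{p^2}{p^*}\le\tfrac12(\operatorname{tr}\Sigma^2-\operatorname{tr}\Sigma\Theta)+\tfrac16E\Psi(\kappa)+\tfrac12Eq^2+E|\kappa|q .$$

With a third independent copy $Y''$, the first term is at most

$$\operatorname{tr}\Sigma^3=E\langle Y,Y'\rangle\langle Y',Y''\rangle\langle Y'',Y\rangle\le E|\kappa|^3 .$$

Next, $q\le E(\kappa^2\mid Y)+E(\kappa^2\mid Y')$. By the inequalities of Jensen and Hölder, $\frac12Eq^2\le2E\kappa^4$ and $E|\kappa|q\le2E|\kappa|^3$. This proves (6.1).

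Let $\Pi=\Pi_l$ and $M\ge\Pi$. There is a contraction $A$, with values in the range of $\Pi$, such that $AM^{1/2}=\Pi$. Applying $A$ to $M^{1/2}Y+W$ and adding independent $N(0,\Pi-AA^T)$ noise produces the law of $\Pi(Y+W)$. The same is true with $Y^*$ in place of $Y$. Such an operation cannot increase relative entropy, so (6.1) for $M^{1/2}Y$ gives

$$\mathrm{KL}\big(\Pi(Y+W)\,\|\,\Pi(Y^*+W)\big)\le4E\Psi(\langle Y,MY'\rangle). \tag{6.2}$$

Choose coordinates so that each $\Pi_l$ projects onto an initial segment. Write $I+\Sigma=QQ^T$ with $Q$ lower triangular, so that $\|Q\|^2\le2$. Talagrand [13] proved that if a random vector is coupled with a standard normal vector by successive conditional quantiles, then their mean square distance is at most twice the relative entropy. This coupling restricts to the same coupling on every initial segment of coordinates.

Apply it to $Q^{-1}(Y+W)$, and multiply by $Q$. Since $Q$ is triangular, (6.2) yields one pair $(V,V^*)$, with the laws of $Y+W$ and $Y^*+W$, such that

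$$E|\Pi_l(V-V^*)|^2\le16E\Psi(\langle Y,MY'\rangle)\qquad\text{for all }l\text{ and all }M\ge\Pi_l. \tag{6.3}$$

Finally, consider the laws of

$$Y_1+\dots+Y_j+Y_{j+1}^*+\dots+Y_n^*+W,\qquad j=0,\dots,n.$$

Consecutive laws are coupled by adding the same independent vector to $V$ and $V^*$. Join these $n$ couplings into a Markov chain. Its two ends have the laws of $Z+W$ and $S+W$. Attach $Z$ and $S$ to them through the corresponding conditional laws. After projection by $\Pi_l$, each attachment has root mean square length $(\operatorname{rank}\Pi_l)^{1/2}$. The theorem follows from (6.3) and Minkowski's inequality. ∎

## 7. Proof of Theorem 4

Replacing $\Lambda$ by $n^{-1/d}\Lambda$ reduces the theorem to $n=1$. So assume that

$$|\Lambda\cap\mathcal E|\le\varepsilon\log(2+|\mathcal E|)\qquad\text{for all ellipsoids }\mathcal E, \tag{7.1}$$

with $\varepsilon\le1$. Constants in this section depend only on $d$. The moments of $\widetilde{1_\Lambda}$ will be bounded by integrals of reciprocal determinants. The link between such integrals and the mass of ellipsoids appears in Gressman [6]. What is needed here is a bound linear in $|\Lambda|$, and the next lemma supplies it.

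**LEMMA.** *There is an integer $p=p(d)\ge2d$ such that, under* (7.1) *and for $t\ge1$, the $p$-tuples in $\Lambda^p$ whose entries lie in a common ellipsoid of volume at most $t$ form a set of measure at most $Ct^{1/2}|\Lambda|$.*

*Proof.* Put $u=2^dt$. For ellipsoids of volume $u$, let $\delta(\mathcal E,\mathcal F)$ be the least $\lambda\ge1$ with $\mathcal E\subset\lambda\mathcal F$ and $\mathcal F\subset\lambda\mathcal E$. Let $\mathcal N$ be a maximal family of such ellipsoids with pairwise $\delta\ge2$. By maximality, every ellipsoid of volume at most $t$ lies in a member of $\mathcal N$. Moreover,

$$|\mathcal E\cap\mathcal F|\le Cu\,\delta(\mathcal E,\mathcal F)^{-1/d}, \tag{7.2}$$

$$\#\{\mathcal F\in\mathcal N:\delta(\mathcal E,\mathcal F)\le\lambda\}\le(3\lambda^2)^{d^2}. \tag{7.3}$$

To verify these, map $\mathcal E$ linearly onto $U$. The semiaxes of $\mathcal F$ then have product 1, so the shortest is at most $\delta^{-1/d}$, which gives (7.2). The ellipsoids in (7.3) have the form $AU$ with $\|A\|,\|A^{-1}\|\le\lambda$. Since $\delta(AU,A'U)\le1+\lambda\|A-A'\|$, their matrices are $1/\lambda$-separated, and a volume comparison gives (7.3).

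For $0<a\le1$, let $\mathcal N_a=\{\mathcal F\in\mathcal N:|\Lambda\cap\mathcal F|\ge a\}$. For this subfamily, (7.3) improves to

$$\#\{\mathcal F\in\mathcal N_a:\delta(\mathcal E,\mathcal F)\le\lambda\}\le C(ua^{-1}\log\lambda)^C,\qquad\lambda\ge2. \tag{7.4}$$

Indeed, these ellipsoids lie in $\lambda\mathcal E$, and $|\Lambda\cap\lambda\mathcal E|\le b:=\log(2+\lambda^du)$. Choose among them a maximal subfamily $\mathcal F_1,\dots,\mathcal F_m$ with pairwise $\delta>(Cub/a^2)^d$, so that by (7.2) their pairwise intersections have volume at most $a^2/(2b)$. Put $z=\sum|\Lambda\cap\mathcal F_i|\ge ma$. The Schwarz inequality gives

$$z^2\le b\big(z+m^2a^2/(2b)\big)\le bz+z^2/2 .$$

Hence $m\le2b/a$, and (7.4) follows from maximality and (7.3).

Now put $R=(u/a)^\gamma$, and let $\mathcal M_a$ be a maximal subfamily of $\mathcal N_a$ with pairwise $\delta>R$. For $\mathcal E\in\mathcal M_a$, (7.2) and (7.4) give

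$$\sum_{\mathcal F\in\mathcal M_a\setminus\{\mathcal E\}}|\mathcal E\cap\mathcal F|\le C\sum_{j\ge0}\big(ua^{-1}\log(2^{j+1}R)\big)^Cu\,(2^jR)^{-1/d}\le C(u/a)^CR^{-1/(2d)}\le a/2,$$

if $\gamma=\gamma(d)$ is large enough, since $u/a\ge2$. So each member of $\mathcal M_a$ contains a part of $\Lambda$, of measure at least $a/2$, which lies in no other member. Together with (7.3), this shows that

$$\#\mathcal M_a\le2|\Lambda|/a,\qquad\#\mathcal N_a\le|\Lambda|(u/a)^\beta$$

for some integer $\beta=\beta(d)\ge d$. Take $p=5\beta$ and $a_j=2^{-j}u^{-1/4}$.

Every member of $\mathcal N_{a_0}$ lies in $R\mathcal E$ for some $\mathcal E\in\mathcal M_{a_0}$, where $R=(u/a_0)^\gamma$. By (7.1), the tuples contained in these members have measure at most

$$2|\Lambda|u^{1/4}\log^p(2+R^du)\le Cu^{1/2}|\Lambda|.$$

The tuples contained in the other members of $\mathcal N$ have measure at most

$$\sum_{j\ge1}\#\mathcal N_{a_j}\,(2a_j)^p\le C|\Lambda|u^\beta a_0^{4\beta}=C|\Lambda|.$$

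This proves the Lemma. ∎

Put $D=|\widetilde{1_\Lambda}|$ and $g(x)=|\{\xi\in\Lambda:|x\cdot\xi|\le1\}|$. Integration by parts gives

$$\Big|\int_0^Rt^{d-1}e^{-2\pi ity}\,dt\Big|\le CR^d\min\Big(1,\frac1{R|y|}\Big)\le C\int_0^Rt^{d-1}\min\Big(1,\frac1{t|y|}\Big)dt .$$

Since $\Lambda$ is star-shaped, polar coordinates show that

$$D(x)\le C\int_\Lambda\min(1,|x\cdot\xi|^{-1})\,d\xi\le C\sum_{j\ge0}2^{-j}g(2^{-j}x).$$

Hence $\|D\|_k\le C\|g\|_k$ for $k\ge2d$.

Let $k\ge q:=p+2$ be an integer. Then

$$\int g^k=\int_{\Lambda^k}\big|\{x:|x\cdot\xi_i|\le1\text{ for all }i\}\big|\,d\xi_1\cdots d\xi_k .$$

At the cost of a factor $k^d$, restrict the integral to tuples for which $\xi_1,\dots,\xi_d$ have the largest absolute determinant among all $d$-subsets. By Cramer's rule, every $\xi_i$ then lies in the ellipsoid

$$\mathcal E=\Big\{\sum_{l\le d}y_l\xi_l:|y|<2d^{1/2}\Big\}.$$

The integrand is at most $2^d/|\det(\xi_1,\dots,\xi_d)|=C/|\mathcal E|$. Consequently

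$$\int g^k\le Ck^d\int_{\Lambda^d}\frac{|\Lambda\cap\mathcal E|^{k-p}}{|\mathcal E|}\cdot|\Lambda\cap\mathcal E|^{p-d}\,d\xi_1\cdots d\xi_d .$$

Divide the domain according to the least $j\ge0$ with $|\mathcal E|\le2^j$. On the $j$th part, the first factor is at most $2^{1-j}\varepsilon^{k-p-1}(j+2)^k$. This follows from (7.1), together with $|\Lambda\cap\mathcal E|\le|\mathcal E|$ when $j=0$. By the Lemma, the second factor has integral at most $C2^{j/2}|\Lambda|$ over that part. Summing over $j$ gives

$$\int D^k\le C^kk!\,\varepsilon^{k-q+1}|\Lambda|,\qquad k\ge q. \tag{7.5}$$

If $\tau\varepsilon$ is below a small constant, expansion of the exponential and (7.5) give $\int D^qe^{\tau D}\le C\varepsilon|\Lambda|$. Also $\int D^2=|\Lambda|$. Splitting the integral at $D=\eta$, where $0<\eta\le1$, yields

$$\int\Psi(\tau D)\le\tau^3e^\tau\eta\,|\Lambda|+C\tau^3\eta^{3-q}\varepsilon\,|\Lambda| .$$

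Choose first $\eta$, and then $\varepsilon$, so that the right side is at most $|\Lambda|$. ∎

## 8. Proof of the Corollary

Write $v=v_n$. By (3.2), the condition $nv\to\infty$ is necessary in all three cases. Any set of volume $o(n)$ is $o(1)$-sparse. The pass bands lie in $v^{-1/d}U$ in case (a) and in $v^{-1}U$ in case (c). This proves (a) and the sufficiency in (c).

For the necessity in (c), let $G$ satisfy (2.1) and (2.2) with $\varepsilon$ small. Let $H$ be a uniformly rotated positive definite matrix with eigenvalues $v,1,\dots,1$. A fixed fraction of $\mathcal E_H$ lies in the shell $1/(2v)\le|\xi|<1/v$. A given point of this shell belongs to $\mathcal E_H$ with probability at most $Cv^{d-1}$. Averaging (2.2) over the rotation gives

$$cv^{-d}\le|G\cap v^{-1}U|\le\varepsilon n\log(2+Cv^{-d}/n).$$

Hence $v^{-d}/n\to0$ under (ii).

For the necessity in (b), put $m=\lfloor\log_2(1/v)\rfloor$. Take $H=\operatorname{diag}(2^{-r_k})$, where the $r_k$ are nonnegative integers with sum $m$. The boxes

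$$\{\xi:2^{r_k-1}<d^{1/2}\xi_k<2^{r_k},\ k=1,\dots,d\}$$

are disjoint, and each fills a fixed fraction of its pass band. So for small $\varepsilon$,

$$c(m+1)^{d-1}/v\le|G\cap v^{-1}U|\le C\varepsilon n(m+1).$$

Thus (ii) implies $nv/(m+1)^{d-2}\to\infty$. When $v\le n^{-1/2}$ one has $m+1\ge c\log n$, and otherwise $nv>n^{1/2}$. In either case the stated condition follows.

For the sufficiency in (b), put $m=\lceil\log_2(1/v)\rceil+d$. Every pass band lies in one of the boxes $Q_r=\prod_k[-2^{r_k},2^{r_k}]$, where again the $r_k$ are nonnegative integers with sum $m$. These boxes have a common volume $b$, with $1/v\le b\le C/v$. Their union $G$ has $|G|\le Cb(\log n)^{d-1}$.

Let $\mathcal E$ be an ellipsoid with $|\mathcal E\cap Q_r|\ge ab$. Then $\mathcal E\supset caQ_r$. Indeed, after $Q_r$ is rescaled to a cube, an ellipsoid which does not contain $tU$ lies in a slab of width $2t$. If the same inequality holds for $r'$, convexity gives

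$$|\mathcal E|\ge ca^d\prod_k2^{\max(r_k,r_k')}\ge ca^db\,2^{\sum_k|r_k-r_k'|/2}.$$

So at most $C\log^{d-1}(2+|\mathcal E|/(a^db))$ boxes satisfy that inequality. Summing over $a=2^{-j}$ gives

$$|G\cap\mathcal E|\le Cb\min\{\log(2+v|\mathcal E|),\ \log n\}^{d-1}.$$

For $nv\ge1$, one has $\log(2+v|\mathcal E|)\le\log(nv)+\log(2+|\mathcal E|/n)$. Therefore

$$\rho(\mathcal H_n,n)\le C\,\frac{\log^{d-1}(nv)+(\log n)^{d-2}}{nv}\to0 .$$

∎

## References

[1] Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* **70** 289–306.

[2] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

[3] Cattaneo, M. D., and Yu, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[4] Cover, T. M., and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

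[5] Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

[6] Gressman, P. T. (2011). On multilinear determinant functionals. *Proc. Amer. Math. Soc.* **139** 2473–2484.

[7] Hall, P. (1982). Limit theorems for stochastic measures of the accuracy of density estimators. *Stochastic Process. Appl.* **13** 11–25.

[8] Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[9] Marron, J. S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* **13** 1011–1023.

[10] Marron, J. S. (1986). Convergence properties of an empirical error criterion for multivariate density estimation. *J. Multivariate Anal.* **19** 1–13.

[11] Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

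[12] Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

[13] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

[14] Tusnády, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* **8** 53–55.

[15] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.
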